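\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Stochastic Block BFGS: A Shorter Route to Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gower, Goldfarb and
Richt\'arik that the limited-memory stochastic block BFGS method converges
linearly. Both eigenvalue bounds on the metric come from a single splitting of a
vector, and the gradient noise is bounded in one chain of inequalities that does
not involve the minimizer. The proof loses nothing in the constants. It also
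allows a stepsize four times as large, an inner loop of any length, and restarts
from the last inner iterate.
\end{abstract}

\section{Introduction}

We revisit the stochastic block BFGS method of Gower, Goldfarb and
Richt\'arik~\cite{GGR} for the finite-sum problem
\[
\min_{x\in\R^d} f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),
\]
with twice differentiable $f_i$. The method takes steps
\[
x_{t+1}=x_t-\eta H_tg_t .
\]
Here $g_t$ is the SVRG gradient estimate~\cite{JZ}, which uses a full gradient
stored at an \emph{outer iterate} $w$, and the \emph{metric} $H_t$ is assembled
from a few recent sketches of subsampled Hessians.

The main theorem of~\cite{GGR} gives an explicit linear rate for smooth, strongly
convex $f_i$. Its proof has four parts: eigenvalue bounds for $H_t$, a bound on
$\E\norm{g_t}^2$, a descent inequality, and a summation over the inner loop. We
keep the descent inequality and replace the other three parts. Our tools are
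Taylor's theorem and the Cauchy--Schwarz inequality; references are given for
credit only.

\subsection{Contributions}

\paragraph{(a) One splitting for both eigenvalue bounds.}
The lower bound in~\cite{GGR} relies on two results from an earlier paper:
preservation of positive definiteness, and a formula for $H_t^{-1}$ derived from
the Woodbury identity. The upper bound uses matrix square roots, a term-by-term
norm estimate and a geometric sum. We need none of these. After splitting a vector
in two, each bound takes one line, and the upper bound improves.

\paragraph{(b) A one-step noise bound.}
In~\cite{GGR}, $g_t$ is cut into two pieces at the minimizer. The pieces are
separated by Young's inequality and estimated individually. We estimate the
variance of $g_t$ whole, and so bound it by $\norm{\nabla f(x_t)}^2$ and the
\emph{decrease} $f(w)-f(x_t)$ achieved so far.

\paragraph{(c) Contraction at every inner iterate.}
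The result is a scalar recursion that bounds each inner iterate separately.
Telescoping, random selection of the next outer iterate and the lower bound on the
loop length all become unnecessary.

\subsection{Background and Related Work}

The noise bound centered at the minimizer is due to Johnson and Zhang~\cite{JZ}
and was refined by Kone\v{c}n\'y and Richt\'arik~\cite{KR}. Lucchi, McWilliams and
Hofmann~\cite{LMH} and Moritz, Nishihara and Jordan~\cite{MNJ} combined it with a
descent inequality to handle a variable metric. Their arguments and that
of~\cite{GGR} are the closest to ours. Zhao, Haskell and Tan~\cite{ZHT} give a
different rate for a single-vector variant, with an eigenvalue bound that grows
with the memory as ours does. They keep the centering at the minimizer and add a
metric-dependent change of coordinates. A recent short account of plain
SVRG~\cite{Lodhi} also centers at the minimizer and sums over the loop.

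Several of our ingredients are known. Centering the variance at the current
iterate is taken from Allen-Zhu's analysis of Katyusha~\cite{AZ}. Subtracting the
strong convexity quadratic first is a classical device, used for SAGA
in~\cite{SAGA} and for variance bounds on the SVRG estimate by Zhou, So and
Cheng~\cite{ZSC}. What we add is to complete the square in such a bound, so that
the descent inequality can absorb it. Tan et al.~\cite{TMDQ} treated the last
iterate of plain SVRG by unrolling a recursion for distances, and Sebbouh et
al.~\cite{SGJBG} allow any loop length in a modified SVRG.

Our splitting is the block form of the textbook proof that BFGS preserves positive
definiteness~\cite[Section~6.1]{NW}. That a BFGS update preserves bounds relative
to the target Hessian goes back to Fletcher~\cite{Fletcher}; see
also~\cite[Lemma~2.2 and Remark~2.3]{RN}, and~\cite{GST} for the spectrum of block
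updates.

\section{The Block BFGS Update}

Let $G\in\R^{d\times d}$ be symmetric positive definite, and let the sketch
$D\in\R^{d\times q}$ have rank $q$. With $\Delta\eqdef(D^TGD)^{-1}$, the block
BFGS update of a symmetric matrix $H$ by the pair $(G,D)$ is the symmetric matrix
\begin{equation}\label{eq:update}
H^+=D\Delta D^T+(I-D\Delta D^TG)\,H\,(I-GD\Delta D^T).
\end{equation}
The limited-memory metric with memory $M\ge1$ is obtained by starting from $I$ and
applying~\eqref{eq:update} with the $M$ most recent pairs in order, or with all
pairs if there are fewer. The two-loop recursion of~\cite{GGR} multiplies a vector
by this matrix without forming it.

\section{The Stochastic Block BFGS Method}

For nonempty $S\subseteq[n]\eqdef\{1,\dots,n\}$, put
$f_S\eqdef|S|^{-1}\sum_{i\in S}f_i$. Algorithm~\ref{alg} restates the
limited-memory method of~\cite{GGR}.

\begin{algorithm}[ht]
\caption{Limited-memory stochastic block BFGS~\cite{GGR}}\label{alg}
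\begin{algorithmic}
\STATE {\bf given:} $w_0\in\R^d$, stepsize $\eta>0$, loop length $m\ge1$, memory $M\ge1$
\FOR{$k=0,1,2,\dots$}
  \STATE $x_0=w_k$
  \FOR{$t=0,\dots,m-1$}
    \STATE Draw $T_t\subseteq[n]$ and choose a sketch $D_t$ of full column rank
    \STATE Let $H_t$ be the limited-memory metric whose newest pair is $(\nabla^2f_{T_t}(x_t),D_t)$
    \STATE Draw $S_t\subseteq[n]$ and put $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_k)+\nabla f(w_k)$
    \STATE $x_{t+1}=x_t-\eta H_tg_t$
  \ENDFOR
  \STATE \emph{Option I:} $w_{k+1}=x_m$
  \STATE \emph{Option II:} $w_{k+1}=x_i$ for an independent uniform index $i\in\{1,\dots,m\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minibatch $S_t$ is uniform, so $\E f_{S_t}=f$. It is independent of
$(w_k,x_t,H_t)$, as the proof in~\cite{GGR} also requires. Subject to this, the
sketches may be chosen in any way, and the metric may be left unchanged at some
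steps. This covers Gaussian sketches, self-conditioning sketches, and sketches
made of earlier search directions.

\section{Convergence}

We work under the hypothesis of~\cite{GGR}. All vector norms are Euclidean.

\begin{assumption}\label{ass}
For some $0<\lambda\le\Lambda$, every nonempty $S\subseteq[n]$ and every
$x\in\R^d$ satisfy $\lambda I\preceq\nabla^2f_S(x)\preceq\Lambda I$.
\end{assumption}

Write $\kappa\eqdef\Lambda/\lambda$ and $\delta(x)\eqdef f(x)-f(w_*)$, where $w_*$
minimizes $f$. Completing the square gives
\begin{equation}\label{eq:square}
-\nabla f(x)^Tv-\frac\lambda2\norm{v}^2\le\frac{\norm{\nabla f(x)}^2}{2\lambda}
\qquad\text{for all }x,v\in\R^d.
\end{equation}
For $v=w_*-x$, the left side is at least $\delta(x)$ by Taylor's theorem. Hence
\begin{equation}\label{eq:PL}
\delta(x)\le\frac{\norm{\nabla f(x)}^2}{2\lambda}.
\end{equation}
The next two lemmas are proved in Sections~\ref{sec:metric}
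and~\ref{sec:noise}, respectively.

\begin{lemma}\label{lem:metric}
Under Assumption~\ref{ass}, every metric in Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:spec}
\gamma I\preceq H_t\preceq\Gamma I
\end{equation}
with $\gamma=1/(1+M\Lambda)$ and $\Gamma=\kappa^M\max\{1,1/\Lambda\}$.
\end{lemma}

This $\gamma$ is the one in~\cite{GGR}, and this $\Gamma$ is smaller than the one
given there.\footnote{With $A=(1+\sqrt\kappa)^2>\kappa$, the constant
in~\cite{GGR} is $A^M+A^M/(\lambda(A-1))$. Its first term exceeds $\kappa^M$, and
its second exceeds $\kappa^{M-1}/\lambda=\kappa^M/\Lambda$.}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass}, fix $x,w\in\R^d$ and let $S$ be random with
$\E f_S=f$. Then $g=\nabla f_S(x)-\nabla f_S(w)+\nabla f(w)$ satisfies
\[
\E\norm{g}^2\le\kappa\norm{\nabla f(x)}^2+2(\Lambda-\lambda)\bigl(f(w)-f(x)\bigr).
\]
\end{lemma}

Part~(ii) below, with Option~II, is the main theorem of~\cite{GGR}.

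\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $0<\gamma\le\Gamma$ be any constants for
which~\eqref{eq:spec} holds at every step. Run Algorithm~\ref{alg} with either
option.
\begin{enumerate}
\item[(i)] If $\eta<2\gamma\lambda/(\Gamma^2\Lambda^2)$, then for every $m\ge1$
the number $r$ in~\eqref{eq:r} satisfies $0\le r<1$, and
$\E\delta(w_k)\le r^k\,\E\delta(w_0)$ for all $k\ge0$.
\item[(ii)] If $\eta<\gamma\lambda/(2\Gamma^2\Lambda^2)$, then for all $k\ge0$,
\[
\E\delta(w_k)\le\rho^k\,\E\delta(w_0),\qquad
\rho\eqdef\frac{1/(2m\eta)+\eta\Gamma^2\Lambda(\Lambda-\lambda)}
{\gamma\lambda-\eta\Gamma^2\Lambda^2}.
\]
Moreover, $\rho<1$ exactly when\footnote{The statement in~\cite{GGR} also admits
equality in~\eqref{eq:m}. In that case $\rho=1$, but part~(i) still gives a strict
contraction.}
\begin{equation}\label{eq:m}
m>\frac1{2\eta\bigl(\gamma\lambda-\eta\Gamma^2\Lambda(2\Lambda-\lambda)\bigr)}.
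\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By conditioning we may take $w_0$ to be fixed. Each iterate is then a bounded
random vector, so all expectations are finite. Put
\[
\alpha\eqdef2\eta\gamma\lambda-\eta^2\Gamma^2\Lambda\lambda,\qquad
\beta\eqdef\eta^2\Gamma^2\Lambda(\Lambda-\lambda).
\]
We have $0\le\beta<\alpha\le1$, because
$\alpha-\beta=\eta(2\gamma\lambda-\eta\Gamma^2\Lambda^2)>0$ and
$1-\alpha\ge(1-\eta\gamma\lambda)^2$.

Fix $k$, and let $\E_t$ be the expectation given $(w_k,x_t,H_t)$, so that
$\E_tg_t=\nabla f(x_t)$. We use Taylor's theorem with~\eqref{eq:spec}, then
Lemma~\ref{lem:noise}, then~\eqref{eq:PL}:
\begin{align*}
\E_t\delta(x_{t+1})
&\le\delta(x_t)-\eta\gamma\norm{\nabla f(x_t)}^2
   +\frac{\eta^2\Gamma^2\Lambda}2\,\E_t\norm{g_t}^2\\
&\le\delta(x_t)-(\alpha-\beta)\frac{\norm{\nabla f(x_t)}^2}{2\lambda}
   +\beta\bigl(\delta(w_k)-\delta(x_t)\bigr)\\
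&\le(1-\alpha)\,\delta(x_t)+\beta\,\delta(w_k).
\end{align*}
Since $x_0=w_k$, induction on $t$ gives
\begin{equation}\label{eq:inner}
\E\delta(x_t)\le r_t\,\E\delta(w_k),\qquad
r_t\eqdef\frac\beta\alpha+\Bigl(1-\frac\beta\alpha\Bigr)(1-\alpha)^t,
\qquad 1\le t\le m.
\end{equation}
Here $1>r_1\ge\dots\ge r_m\ge0$. Thus both options give
$\E\delta(w_{k+1})\le r\,\E\delta(w_k)$, where
\begin{equation}\label{eq:r}
r\eqdef\frac1m\sum_{t=1}^mr_t<1.
\end{equation}
This proves~(i). In~(ii) the denominator of $\rho$ is positive, and
$\sum_{t\ge1}(1-\alpha)^t\le1/\alpha$ gives
\[
r\le\frac{1/m+\beta}\alpha
=\frac{1/(2m\eta)+\frac12\eta\Gamma^2\Lambda(\Lambda-\lambda)}
{\gamma\lambda-\frac12\eta\Gamma^2\Lambda\lambda}\le\rho .
\]
The denominator in~\eqref{eq:m} is positive too, and~\eqref{eq:m} is a
rearrangement of $\rho<1$.
\end{proof}

\section{Extensions}

The proof of Theorem~\ref{thm} uses the metric only through~\eqref{eq:spec} and
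the independence of $S_t$. It therefore applies to any symmetric preconditioners
with these two properties.

Because~\eqref{eq:inner} bounds each inner iterate, the next outer iterate can be
$x_i$ for an independent index with any distribution on $\{1,\dots,m\}$. By
convexity it can also be a fixed weighted average of these points. The rate is the
corresponding average of the $r_t$. In contrast, the telescoping sum in~\cite{GGR}
directly controls $x_0,\dots,x_{m-1}$, which differs by one index from the range
in its Option~II.

The factor $2$ in the stepsize condition of part~(i) cannot be increased. Take
$f_i(x)=\norm{x}^2/2$ for all $i$. Then $H_t=I$, we may take
$\lambda=\Lambda=\gamma=\Gamma=1$, and $x_{t+1}=(1-\eta)x_t$.
So~\eqref{eq:inner} is an equality for $\eta<2$, and convergence fails for
$\eta\ge2$ unless $w_0=0$.

\section{Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

Let $L=\Lambda-\lambda$ and
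\[
h(z)=f_S(z)-f_S(x)-\nabla f_S(x)^T(z-x)-\frac\lambda2\norm{z-x}^2 .
\]
Assumption~\ref{ass} gives $h\ge0$ and $\nabla^2h\preceq LI$. Hence, for every
$\tau>0$,
\[
0\le h\bigl(w-\tau\nabla h(w)\bigr)\le h(w)-(\tau-L\tau^2/2)\norm{\nabla h(w)}^2.
\]
Taking $\tau=1/L$, or $\tau\to\infty$ if $L=0$, shows that
$\norm{\nabla h(w)}^2\le2Lh(w)$.

The sum $g+\nabla h(w)=\nabla f(w)-\lambda(w-x)$ does not depend on $S$, so $g$
and $\nabla h(w)$ have the same variance. Since $\E g=\nabla f(x)$,
\[
\E\norm{g}^2-\norm{\nabla f(x)}^2
\le\E\norm{\nabla h(w)}^2
\le2L\,\E h(w)
\overset{\eqref{eq:square}}{\le}
2L\Bigl(f(w)-f(x)+\frac{\norm{\nabla f(x)}^2}{2\lambda}\Bigr).
\]
This is the claim, because $1+L/\lambda=\kappa$.\qed

\section{Proof of Lemma~\ref{lem:metric}}\label{sec:metric}

Consider one update~\eqref{eq:update} with $\lambda I\preceq G\preceq\Lambda I$,
and suppose that $b^{-1}I\preceq H\preceq cI$, where $b>0$ and $c\Lambda\ge1$.
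Split any $v\in\R^d$ as $v=Gs+u$ with $s=D\Delta D^Tv$. Then $D^Tu=0$, so
$s^Tu=0$, and therefore
\[
v^TH^+v=s^TGs+u^THu,\qquad v^TG^{-1}v=s^TGs+u^TG^{-1}u.
\]
Since $1\le c\Lambda$ and $H\preceq c\Lambda G^{-1}$, comparing the two identities
gives
\[
v^TH^+v\le c\Lambda\,v^TG^{-1}v\le c\kappa\norm{v}^2 .
\]
Since $G^2\preceq\Lambda G$ and $I\preceq bH$, the Cauchy--Schwarz inequality gives
\[
\norm{v}^2\le\bigl(\norm{Gs}+\norm{u}\bigr)^2
\le(\Lambda+b)\Bigl(\frac{\norm{Gs}^2}\Lambda+\frac{\norm{u}^2}b\Bigr)
\le(\Lambda+b)\,v^TH^+v .
\]
So one update replaces $(b,c)$ by $(b+\Lambda,\kappa c)$. The identity matrix
admits $(b,c)=(1,\max\{1,1/\Lambda\})$, and $H_t$ is obtained from it by at most
$M$ updates.\qed

\end{document}
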